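# Rewriting Probabilistic Circuits: Small Equivalent Circuits Can Be Exponentially Far Apart

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Rewriting: Circuits, Moves, and Cost
3. Rewriting through Small Circuits
4. A Lower Bound for Deterministic Circuits
5. The Price of Zeros and Positive Weights
6. A Lower Bound for Structured Circuits
7. Rewriting and Beyond

## 1. Introduction

A probabilistic circuit (PC) is both a distribution and a program for reasoning about it. One distribution has many such programs, and the choice among them determines the cost of inference. Much of the practice of PCs therefore consists of editing a graph while leaving its distribution alone. Structure learners split and clone units before refitting them (Liang et al., 2017), compressors merge sub-circuits (Rahman and Gogate, 2016), and compilers rotate vtrees in search of smaller representations (Choi and Darwiche, 2013).

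Choi et al. (2020, Section 5.5) call such edits *syntactic transformations* and use a few of them to define a canonical form. They also show that the distributive law unrolls any PC into a shallow representation. Two smooth and decomposable PCs for the same function can thus be rewritten into one another, by unrolling the first and rolling up the second. This route is exponentially expensive. Ordered decision diagrams with a fixed variable order have a much better one, since local rules lead quickly to a unique smallest diagram (Bryant, 1986). We ask whether PCs have one too:

> *If two small PCs encode the same distribution, can one be rewritten into the other cheaply?*

Results on expressive efficiency do not settle this. They show that some small circuit fails to exist, whereas here both ends of the route are small.

In this work, we show that the answer is no. We consider smooth and decomposable PCs with positive weights over $n$ binary variables, and require every intermediate circuit to remain in this class. A *move* may apply any polynomial identity in $k$ sub-circuits. It may also replace outright any sub-circuit that omits a $1/(k+1)$ fraction of the variables.

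We prove the following results.

- First, large intermediate circuits are never needed. Equivalent PCs of size $s$ are connected by $O(2^ns)$ moves through PCs of size $O(ns)$ (Theorem 5).
- Second, exponential work is needed. There are two equivalent **deterministic PCs of linear size** such that every rewriting between them creates $2^{\Omega(n/k)}$ distinct sub-circuit functions (Theorem 7).
- Third, rewriting can fail at compression. Some PCs can be shrunk by only a logarithmic factor within such a budget, although an exponentially smaller equivalent exists (Theorem 12).
- Fourth, the obstruction comes from zeros and positive weights. With negative weights, our two circuits are $O(n^2)$ moves apart. After adding a uniform component of weight $\eta$, the work is $1/\eta$ up to polynomial factors, for $\eta$ down to $2^{-\Omega(n)}$ and a suitable constant $k$ (Theorem 13).
- Lastly, for constant $k$, two PCs structured by the same vtree can require $2^{n^{\Omega(1)}}$ work if the root split of the vtree must be kept (Theorem 15).

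Section 2 formalizes rewriting and Section 3 proves the upper bound. Section 4 contains the main lower bound and its consequence for compression. Section 5 studies positive distributions and negative weights, and Section 6 treats structured circuits. Section 7 discusses related work and the limits of our results.

## 2. Rewriting: Circuits, Moves, and Cost

This section fixes the class of circuits, defines the moves between them, and isolates the one property of moves that our main lower bound uses.

### 2.1 Circuits and Induced Trees

Let $\mathbf V$ be a set of $N\ge2$ binary variables. We write $x$ for a complete state and $x_A$ for its restriction to $A\subseteq\mathbf V$. Expectations and measures refer to the uniform distribution over states.

**Definition 1 (Circuit)** *A circuit is a rooted DAG with three kinds of units.*

- *An input unit is an indicator $[X=0]$ or $[X=1]$, with scope $\{X\}$.*
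- *A product unit has two inputs with disjoint scopes.*
- *A sum unit has one or two inputs with the same scope, and a positive weight on each.*

*The scope of an inner unit is the union of the scopes of its inputs, and the root has scope $\mathbf V$. The size $|\mathcal C|$ is the number of units. Two circuits are equivalent if they compute the same function.*

Our circuits are thus smooth and decomposable, and possibly unnormalized. Larger fan-in and Bernoulli inputs can be expanded into this form. A circuit is *deterministic* if at every state at most one input of each sum unit is nonzero.

An *induced tree* $T$ starts at the root and retains one input of each sum unit and both inputs of each product unit that it reaches. It contains exactly one indicator per variable, so it specifies a state. Its weight is the product of its edge weights, and $\mathcal C(x)$ is the total weight of the trees with state $x$.

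A tree passes through a unit $g$ at most once. It then consists of a tree below $g$ and a *context* outside $g$, and the two can be chosen independently. If $g$ has scope $A$ and computes $\mathcal C_g$, the total weight of the trees through $g$ with state $x$ is therefore

$$\mathcal C_g(x_A)\,B_g(x_{\mathbf V\setminus A})\;\le\;\mathcal C(x)\tag{1}$$

for some non-negative function $B_g$.

### 2.2 Moves

We allow far more than a fixed list of rules. By *resharing* we mean copying units or merging identical sub-circuits. It leaves the unrolled formula unchanged.

**Definition 2 (Move)** *Let $k\ge2$. Two circuits differ by a $k$-move if, after resharing, they differ only in how one unit $g$ is computed, in one of two ways.*

1. *(Identity) In the first circuit $g=F(h_1,\dots,h_k)$ and in the second $g=F'(h_1,\dots,h_k)$. Here the $h_j$ are common sub-circuits, and $F,F'$ are sum-product fragments of any size that compute the same polynomial in at most $k$ formal inputs.*
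2. *(Replacement) The scope of $g$ has at most $\frac{k}{k+1}N$ variables, and $g$ computes the same function in both circuits.*

**Example 1 (Common transformations)** *Associativity, commutativity, distributivity and the rescaling of weights are identity $3$-moves. Cloning a unit and making input units unique are resharing. Minimizing a sub-circuit over half of the variables, by any method, is a replacement $2$-move.*

**Definition 3 (Rewriting)** *A rewriting is a sequence $\mathcal C_0,\dots,\mathcal C_L$ in which consecutive circuits differ by a $k$-move. Its **total size** is $\sum_i|\mathcal C_i|$. Its **cost** is the number of distinct functions, each taken with its scope, that are computed by units of these circuits.*

Moves are reversible, and the cost is at most the total size. The cost also lets a rewriting reuse lemmas for free: replaying a derived equivalence in another context creates no new function.

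### 2.3 What a Move Preserves

Put $\delta=1/(k+1)\le1/3$. A set $A\subseteq\mathbf V$ is *balanced* if $\delta N\le|A|\le(1-\delta)N$.

**Proposition 4** *Suppose two circuits differ by a $k$-move. Then their induced trees can be partitioned into classes, matched one to one, such that matched classes have the same total weight. Moreover, all trees in two matched classes have the same state and a common balanced scope.*

**Proof** Resharing does not affect the states, weights or scopes of trees, so assume that the circuits differ only at $g$.

Take a unit of a tree whose scope has at least $\delta N$ variables. Descend from it, choosing the larger scope at each product, and stop at the first scope of size at most $(1-\delta)N$. This scope is balanced, because $(1-\delta)/2\ge\delta$.

A tree that avoids $g$ belongs to both circuits and forms a class by itself. It has a balanced scope, found by descending from the root.

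For a replacement, group the remaining trees by their context and their state. For an identity, group them by their context, the monomial of the fragment that they select, and their subtrees below the $h_j$ in that monomial. In both cases, matched classes have the same state and the same total weight.

If the scope of $g$ has at most $(1-\delta)N$ variables, the descent from the root stops at $g$ or inside the context. The scope it finds is then common to both classes. Otherwise the move is an identity, and the scope of $g$ has more than $k\delta N$ variables. Some selected $h_j$ then has more than $\delta N$ variables, and we descend from it. ∎

## 3. Rewriting through Small Circuits

We first show that the exponentially large shallow representation can always be avoided.

**Theorem 5** *Any two equivalent circuits of size at most $s$ over $n$ variables are connected by $O(2^ns)$ identity $6$-moves, through circuits of size $O(ns)$.*

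**Proof** Fix a variable $X$, and write $u=[X=1]$ and $v=[X=0]$. We visit the units whose scope contains $X$, inputs before outputs, and bring each unit $g$ into the form $ug_1+vg_0$. Zero terms are dropped, and $g_0,g_1$ are weights if the scope of $g$ is $\{X\}$. Each unit takes one move, using one of the identities

$$(uh_1+vh_0)\,h'=u\,(h_1h')+v\,(h_0h'),$$

$$\theta(uh_1+vh_0)+\theta'(uh_1'+vh_0')=u\,(\theta h_1+\theta'h_1')+v\,(\theta h_0+\theta'h_0').$$

After at most $s$ moves, a circuit $\mathcal C$ has become $u\,\mathcal C^{1}+v\,\mathcal C^{0}$. Each $\mathcal C^b$ has at most one unit for each unit of $\mathcal C$, so its size is at most $s$.

To rewrite $\mathcal C$ into an equivalent $\mathcal D$, expand $\mathcal C$ in this way. Then recursively rewrite $\mathcal C^1$ into $\mathcal D^1$ and $\mathcal C^0$ into $\mathcal D^0$, working on separate copies, and undo the expansion of $\mathcal D$. Over a single variable, both circuits compute the same linear form in $u$ and $v$, so one move suffices.

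The number of moves satisfies $M(n)\le2M(n-1)+2s$. At any time the circuit contains $O(s)$ units for each of at most $n$ levels of the recursion. ∎

## 4. A Lower Bound for Deterministic Circuits

Theorem 5 spends exponentially many moves. We now show that this is unavoidable, starting from a classical example in two-level logic minimization (cf. Quine, 1952).

**Example 2 (Not all equal)** *For three bits, the indicator that they are not all equal can be written in two ways:*

$$s_1\bar s_2+s_2\bar s_3+s_3\bar s_1\;=\;s_2\bar s_1+s_3\bar s_2+s_1\bar s_3.$$

*Indeed, a non-constant cycle of three bits has exactly one descent and one ascent. Every term mentions two bits. No term can drop a bit, as it would then be positive at $000$ or $111$. To pass from one side to the other, it seems that some term must mention all three.*

We will replace the bits by three functions such that a circuit can keep track of any two, but not of all three.

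### 4.1 The Two Circuits

Let $G_0$ be a cubic graph on $n/4$ vertices in which every set $A$ of at most half of the vertices has at least $h_0|A|$ outgoing edges. For an absolute constant $h_0>0$, such graphs exist for all large multiples $n$ of $8$ (Bollobás, 1988).

Replace every edge of $G_0$ by a path of three edges, colored $1,2,3$ in this order. The resulting graph $G$ has $n$ vertices and maximum degree $3$. It has two further properties.

- **(G1)** Deleting any one color leaves components of at most $7$ vertices. Indeed, the deletion cuts every path, so each component consists of one original vertex and at most six new ones.
- **(G2)** Every vertex set $A$ has at least $h\min(|A|,n-|A|)$ outgoing edges, where $h=1/(2+7/h_0)$.

To see (G2), suppose that $\ell$ edges leave $A$. After complementing if necessary, the set $A_0$ of original vertices in $A$ is at most half of all original vertices. Each edge of $G_0$ leaving $A_0$ yields an edge of $G$ leaving $A$, so $|A_0|\le\ell/h_0$. Every other vertex of $A$ lies on a path that has an endpoint in $A_0$ or contains an edge leaving $A$. Hence $|A|\le7|A_0|+2\ell\le\ell/h$.

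Attach a binary variable to each vertex of $G$, and define

$$S_c(x)=\sum_{ij\text{ of color }c}x_ix_j \bmod 2,\qquad f(x)=[\,S_1(x),S_2(x),S_3(x)\text{ are not all equal}\,].$$

**Definition 6 (Parity chain)** *Let $J$ be a set of at most two colors. Let $B_1,\dots,B_r$ be a partition of the vertices into blocks of size at most $7$, such that every edge with a color in $J$ lies within a block. For a state $\xi$ of $B_j$, let $s_j(\xi)\in\mathbb F_2^J$ be the contribution of that block to $(S_c)_{c\in J}$. For $\alpha\in\mathbb F_2^J$, put*

$$H_j^\alpha=\sum_{\xi}\,[X_{B_j}=\xi]\cdot H_{j+1}^{\alpha+s_j(\xi)},$$

*where $H_{r+1}^\alpha$ is $1$ for $\alpha=0$ and $0$ otherwise. Zero terms and factors $1$ are dropped. The parity chain for $(J,\alpha)$ is the circuit $H_1^\alpha$.*

A parity chain is a deterministic circuit of size $O(n)$ that computes the indicator of $(S_c)_{c\in J}=\alpha$. Each of its induced trees contains all the scopes $B_j\cup\dots\cup B_r$.

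For $\{a,b,c\}=\{1,2,3\}$, let $\mathcal D_{ab}$ be the parity chain for $S_a=1,\ S_b=0$. Its blocks are the components left by deleting color $c$, in a fixed order. By Example 2, the circuits

$$\mathcal C^+=\mathcal D_{12}+\mathcal D_{23}+\mathcal D_{31},\qquad\mathcal C^-=\mathcal D_{21}+\mathcal D_{32}+\mathcal D_{13}$$

are deterministic, have size $O(n)$, and both compute $f$.

**Theorem 7** *There is an absolute constant $\gamma>0$ such that, for every $k\ge2$ and every multiple $n\ge k/\gamma$ of $8$, every rewriting of $\mathcal C^+$ into $\mathcal C^-$ by $k$-moves has cost greater than $2^{\gamma n/k}$.*

The intermediate circuits need not be deterministic or structured, and their weights may be arbitrary positive reals.

### 4.2 Coloring Induced Trees

To prove Theorem 7, we give induced trees a color that a move can change for only an exponentially small fraction of the states.

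Choose $\gamma\le h/2000$, small enough that $G$ exists for all multiples $n\ge2/\gamma$ of $8$. Put

$$t=\frac{h\delta n}{8},\qquad\varepsilon=2^{-t/18},\qquad\Lambda=2^{\gamma n/k}.$$

Then $\Lambda\ge2$. Since $\delta\ge2/(3k)$, we also have $\varepsilon\le\Lambda^{-9}$.

For later use, we let $\mathbf V$ contain, besides the $n$ vertex variables, $m\le\gamma n/k$ *idle* variables. They touch no edge and do not affect $f$. Theorem 7 needs only $m=0$.

Let $\partial_c(A)$ be the number of edges of color $c$ leaving $A$. Call $A$ *mixed* if $\partial_c(A)\ge t$ for at least two colors $c$. Call an induced tree *mixed* if one of its scopes is mixed. The first step shows that little mass can pass through a mixed scope.

**Proposition 8** *Let $A$ be mixed and $0\le\eta\le1$. If $\rho(x)=\alpha(x_A)\beta(x_{\mathbf V\setminus A})$ with $\alpha,\beta\ge0$ and $\rho\le f+\eta$, then $\mathbb E\rho\le4\eta+6\varepsilon$. Moreover, $\mathbb Ef\ge1/2$.*

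**Proof** Write $\chi_{ab}=(-1)^{S_a+S_b}$. Then

$$4(1-f)=1+\chi_{12}+\chi_{23}+\chi_{31}.\tag{2}$$

Every pair $\{a,b\}$ contains a color with at least $t$ edges leaving $A$. Let $K$ be the adjacency matrix, between $A$ and its complement, of the edges colored $a$ or $b$. It has at least $t$ ones, and at most three in each row and column.

Let $r$ be the rank of $K$ over $\mathbb F_2$. Some $r$ rows span all the rows, and they meet at most $3r$ columns. All other columns vanish, so $t\le9r$.

Let $\alpha',\beta'$ be bounded by $1$ in absolute value, and let $y,z,z'$ be independent and uniform. The Cauchy–Schwarz inequality gives

$$\Big|\mathbb E\,\alpha'(y)\beta'(z)(-1)^{y^\top Kz}\Big|^2\le\mathbb E\,\beta'(z)\beta'(z')\,[Kz=Kz']\le2^{-r}\le\varepsilon^2.$$

Edges that do not cross the cut only change the signs of the two factors. Since $\rho\le2$, we obtain $|\mathbb E\rho\chi_{ab}|\le2\varepsilon$. Also $\rho(1-f)\le\eta$ everywhere. Multiplying Equation 2 by $\rho$ and taking expectations proves the first claim.

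For the second claim, consider the set of new vertices that lie between colors $1$ and $2$. It has $3n/8$ outgoing edges of each of these colors, so it is mixed. The same estimate gives $|\mathbb E\chi_{ab}|\le\varepsilon$, and Equation 2 gives $\mathbb Ef\ge\frac34(1-\varepsilon)\ge\frac12$. ∎

Next, consider a balanced set $A$. Both $A$ and its complement contain at least $\delta n-m\ge\delta n/2$ vertices. By (G2), at least $4t$ edges leave $A$. If $A$ is not mixed, then exactly one color $c$ has $\partial_c(A)>2t$, and the other two have fewer than $t$ outgoing edges each. We call $c$ the *color* of $A$.

**Proposition 9** *All balanced scopes of an unmixed induced tree have the same color.*

**Proof** The scopes form a binary tree whose leaves are the variables. Each edge of this tree splits $\mathbf V$ into a scope and its complement. Balance, mixedness and color are invariant under complementation.

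The balanced edges form a connected set. Indeed, if an edge lies between two balanced edges, then each of its sides contains a side of one of them.

It therefore suffices to compare two balanced edges that meet at a node. This node partitions $\mathbf V$ into three sets $A_1,A_2,A_3$, one of them empty if the node is the root. None of the three is mixed. Suppose that $A_1$ has color $c$ and $A_2$ has color $c'\ne c$. An edge leaving $A_1$ enters $A_2$ or $A_3$, so

$$\partial_c(A_3)\ge\partial_c(A_1)-\partial_c(A_2)>2t-t=t.$$

Symmetrically, $\partial_{c'}(A_3)>t$. Thus $A_3$ is mixed, a contradiction. ∎

Every unmixed tree therefore has a color. An unmixed tree of $\mathcal D_{ab}$ has the third color $c$. To see this, note that its scopes $B_j\cup\dots\cup B_r$ shrink in steps of at most $7$, so one of them is balanced, and no edge colored $a$ or $b$ leaves that scope.

For a state $x$ with $f(x)=1$, let $\kappa^+(x)$ be the third color of the term of $\mathcal C^+$ that is nonzero at $x$. Define $\kappa^-(x)$ likewise. Since $\mathcal D_{ab}$ and $\mathcal D_{ba}$ have disjoint supports,

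$$\kappa^+(x)\ne\kappa^-(x).\tag{3}$$

**Proposition 10** *Consider a rewriting of cost $W$ among circuits computing $f$. There is a set of states of measure at most $6\varepsilon W$, outside which the following holds. All trees with state $x$, in all circuits of the rewriting, are unmixed. If those of the first circuit all have color $c$, then so do all the others.*

**Proof** For each function computed by a unit with a mixed scope $A$, let $\Sigma$ be its support, and put

$$R=\Sigma\times\{z:\ f(y,z)=1\text{ for all }y\in\Sigma\}.$$

By Proposition 8 with $\eta=0$, the set $R$ has measure at most $6\varepsilon$. By Equation 1, it contains the state of every tree that passes through a unit computing this function, in any circuit for $f$.

We discard the union of these at most $W$ sets. For each remaining state, all trees are unmixed. By Proposition 4, each tree of $\mathcal C_{i+1}$ shares a balanced scope with a tree of $\mathcal C_i$ that has the same state. By Proposition 9, the two trees have the same color. The claim follows by induction on $i$. ∎

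We can now prove Theorem 7. If $W\le\Lambda$, then $6\varepsilon W<1/2\le\mathbb Ef$. Hence some state $x$ with $f(x)=1$ lies outside the discarded set. Its tree in $\mathcal C^+$ has color $\kappa^+(x)$, and by Proposition 10 so does its tree in $\mathcal C^-$. This contradicts Equation 3 and concludes the proof.

**Corollary 11** *Fix $k$. There is no way to assign one canonical circuit to each function so that every deterministic circuit of size $O(n)$ can be rewritten into its canonical circuit at cost $2^{o(n)}$.*

Otherwise we could rewrite $\mathcal C^+$ into the canonical circuit for $f$, and then reverse the rewriting of $\mathcal C^-$.

### 4.3 Rewriting Can Fail to Compress

The choice between $\mathcal C^+$ and $\mathcal C^-$ is a bit of information that has no effect on the distribution and that cheap rewriting cannot erase. Storing many such bits traps a circuit at a large size.

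**Theorem 12** *Let $n,k,\gamma$ be as in Theorem 7, and let $\log_2n\le m\le\gamma n/(2k)$. There is a deterministic circuit of size $O(2^m)$ over $n+m$ variables with the following two properties.*

1. *It is equivalent to a deterministic circuit of size $O(n)$.*
2. *Every circuit reachable from it by $k$-moves at cost at most $2^{\gamma n/k}$ has size greater than $2^m/(8m)$.*

**Proof** Let $\mathbf Y$ be the idle variables. For $\sigma:\{0,1\}^m\to\{+,-\}$, define

$$\mathcal C_\sigma=\Big(\sum_{y:\,\sigma(y)=+}[\mathbf Y=y]\Big)\cdot\mathcal C^+\;+\;\Big(\sum_{y:\,\sigma(y)=-}[\mathbf Y=y]\Big)\cdot\mathcal C^-.$$

The products $[\mathbf Y=y]$ can share prefixes, so $\mathcal C_\sigma$ has size $O(2^m)$. It is deterministic and computes $f$ for every $\sigma$. Multiplying $\mathcal C^+$ by a uniform factor for each idle variable gives an equivalent deterministic circuit of size $O(n)$.

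Call a circuit with its weights erased a *skeleton*. The skeleton determines the states and scopes of all induced trees. We claim that for $\sigma\ne\sigma'$, rewritings of cost at most $\Lambda$ from $\mathcal C_\sigma$ and from $\mathcal C_{\sigma'}$ cannot end in the same skeleton.

Choose $y$ with $\sigma(y)\ne\sigma'(y)$. The states $(x,y)$ with $f(x)=1$ have measure at least $2^{-m}/2$. The two sets discarded by Proposition 10 have total measure at most $12\varepsilon\Lambda<2^{-m}/2$, so some such state avoids both. Its trees have color $\kappa^+(x)$ at the end of one rewriting and color $\kappa^-(x)$ at the end of the other. By Equation 3, the final skeletons differ.

It remains to count skeletons with at most $s=\lfloor2^m/(8m)\rfloor$ units. There are none unless $s\ge n+m$. In that case, list the units in topological order. Each has at most $3s^2$ possible descriptions, so the number of skeletons is at most

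$$s\,(3s^2)^s\le s^{4s}\le2^{2^m/2}.$$

There are $2^{2^m}$ choices of $\sigma$. Hence some $\mathcal C_\sigma$ reaches none of these skeletons. ∎

For constant $k$, taking $m=\Theta(n)$ gives a circuit of size $M$ with an equivalent of size $O(\log M)$. Rewriting within the stated budget cannot bring it below size $\Omega(M/\log M)$.

## 5. The Price of Zeros and Positive Weights

The proof of Theorem 7 exploits the zeros of $f$. This section determines what happens when they are filled in, and when subtraction is allowed. Let $\mathcal U$ be a parity chain with $J=\emptyset$, which computes the constant $1$.

**Theorem 13** *Let $n,k,\gamma$ be as in Theorem 7, and let $0<\eta\le1/4$.*

1. *Every rewriting of $\mathcal C^++\eta\,\mathcal U$ into $\mathcal C^-+\eta\,\mathcal U$ by $k$-moves has total size at least $\frac1{40}\min\{1/\eta,\ 2^{\gamma n/k}\}$.*
2. *There is such a rewriting by identity $32$-moves of total size $O(n^3/\eta)$.*
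3. *If negative weights are allowed, $\mathcal C^+$ can be rewritten into $\mathcal C^-$ by $O(n^2)$ identity $32$-moves, through circuits of size $O(n)$.*

We begin with the lower bound. Give each tree a *mass* equal to $2^{-n}$ times its weight. Call a tree *aligned* if it is unmixed, its state $x$ satisfies $f(x)=1$, and its color is $\kappa^+(x)$.

Let $a_i$ be the mass of the aligned trees of $\mathcal C_i$, and $b_i$ the mass of its mixed trees. Equation 1 and Proposition 8 give

$$b_i\le(4\eta+6\varepsilon)\,|\mathcal C_i|.$$

Initially $a_0\ge1/2-b_0$. At the end only trees of $\eta\,\mathcal U$ can be aligned, so $a_L\le\eta\le1/4$.

If a class from Proposition 4 contains an aligned tree, then every unmixed tree of the matched class is aligned. Matched classes have equal mass, so $a_{i+1}\ge a_i-b_{i+1}$. Summing gives $\sum_ib_i\ge1/4$, and hence $\sum_i|\mathcal C_i|\ge1/(16\eta+24\varepsilon)$. This proves the first part.

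The other two parts follow from the fact that $\mathcal U$ acts as a catalyst.

**Proposition 14** *With positive weights only, $\mathcal C^++\mathcal U$ can be rewritten into $\mathcal C^-+\mathcal U$ by $O(n^2)$ identity $32$-moves, through circuits of size $O(n)$.*

**Proof** We use two operations on parity chains.

*Changing the blocks.* Suppose we swap two consecutive blocks, or split a block into two admissible ones. Consider the at most four units $H_j^\alpha$ at the first affected level. Each is a polynomial in at most $28$ indicators and in the at most four units at the next unaffected level. These polynomials are the same before and after the change, so four moves suffice.

Every admissible partition refines to the connected components of the colors in $J$. Hence any two chains for the same $(J,\alpha)$ are $O(n^2)$ moves apart.

*Summing out a color.* Let $b\in J$. Write $\alpha'$ and $s_j'$ for the coordinates other than $b$, and put $\bar H_j^{\alpha'}=H_j^{(\alpha',0)}+H_j^{(\alpha',1)}$. Then

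$$\bar H_j^{\alpha'}=\sum_\xi\,[X_{B_j}=\xi]\cdot\bar H_{j+1}^{\alpha'+s_j'(\xi)}$$

is an identity in the indicators of $B_j$ and the units $H_{j+1}^\alpha$. Applying it for $j=1,\dots,r$ turns the sum of two chains that differ only in $\alpha_b$ into a chain for $J\setminus\{b\}$. This takes $O(n)$ moves.

Now write $\langle a\rangle$ for a chain computing $[S_a=1]$, and $\langle ab\rangle$ for a chain computing $[S_a=S_b=1]$. The two operations and their reverses give

$$\mathcal D_{ab}+\langle b\rangle\;\longrightarrow\;\mathcal D_{ab}+\langle ab\rangle+\mathcal D_{ba}\;\longrightarrow\;\langle a\rangle+\mathcal D_{ba}.$$

Split $\mathcal U$ into $\langle2\rangle$ and a chain for $S_2=0$. Apply the displayed rewriting to $(a,b)=(1,2)$, then $(3,1)$, then $(2,3)$. Each application supplies the chain needed by the next, and the last returns $\langle2\rangle$. All three terms of $\mathcal C^+$ have now been reversed, and we reassemble $\mathcal U$. ∎

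For the second part of Theorem 13, let $q=\lceil1/\eta\rceil$. From the circuit

$$(1-i/q)\,\mathcal C^++(i/q)\,\mathcal C^-+\eta\,\mathcal U,$$

split off $(\mathcal C^++\mathcal U)/q$, apply Proposition 14 to it, and collect terms. This increases $i$ by one, at total size $O(n^3)$. We repeat it $q$ times.

For the third part, negative weights allow us to borrow the catalyst:

$$\mathcal C^+\to(\mathcal C^++\mathcal U)-\mathcal U\to(\mathcal C^-+\mathcal U)-\mathcal U\to\mathcal C^-.$$

This concludes the proof. Subtraction is known to shorten monotone computations exponentially (Valiant, 1980). Here it exponentially shortens the passage between two monotone computations, both of which already have linear size.

## 6. A Lower Bound for Structured Circuits

Each of $\mathcal C^+$ and $\mathcal C^-$ is a mixture of three circuits with different vtrees. Pairwise queries, on the other hand, call for a shared vtree (Choi et al., 2020, Section 9), and one may wish to keep it during rewriting. This leads to a different obstruction.

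For a partition $\mathbf V=A\cup B$, say that a circuit *keeps the split* if every product unit of scope $\mathbf V$ has inputs with scopes $A$ and $B$. We call these units *top products*. Every circuit structured by a vtree with root split $(A,B)$ keeps the split.

**Theorem 15** *For $d\ge2$ and $n=d^2+2d$, there are two equivalent circuits of polynomial size over $n$ variables, structured by the same vtree, with the following property. Every rewriting between them by $k$-moves, through circuits that keep the root split, has total size at least $2^{n^{\Omega(1)}-k}$.*

We will extract a monotone Boolean circuit from the rewriting. We then apply the theorem of Cavalar et al. (2025) that monotone circuits deciding whether a bipartite graph on $d+d$ vertices has a perfect matching require size $2^{d^{\Omega(1)}}$.

Let $A$ consist of the entries of a $d\times d$ binary matrix $M$, and let $B$ consist of two vectors $a,b\in\{0,1\}^d$. Put

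$$r_i=\sum_jM_{ij}-1,\qquad c_j=\sum_iM_{ij}-1,\qquad\tau=d-|a|-|b|,$$

and write $w^\pm=\max(\pm w,0)$. Since $\bar a_i\bar b_j-a_ib_j=1-a_i-b_j$, we have

$$\sum_{i,j}M_{ij}\bar a_i\bar b_j+\sum_ir_i^-\bar a_i+\sum_jc_j^+b_j+\tau^-\;=\;\sum_{i,j}M_{ij}a_ib_j+\sum_ir_i^+\bar a_i+\sum_jc_j^-b_j+\tau^+.\tag{4}$$

Every term is a function of $A$ times a function of $B$. Each factor is a conjunction of literals or a function of a count, so it has a polynomial-size circuit in any variable order. Fix one order on $A$ and one on $B$. The two sides of Equation 4 then give our two circuits, with one top product per term.

Let $\mathcal P$ be the set of permutation matrices, and let $\mathcal Q$ be the set of pairs $(a,b)$ with $\tau=1$. Identify $(a,b)$ with the bipartite graph whose edges are the pairs $ij$ with $a_i=1$ or $b_j=1$.

A monotone Boolean function of a graph *separates* a pair $(\alpha,\beta)$ of functions on $A$ and $B$ if it equals $1$ on $\mathcal P\cap\operatorname{supp}\alpha$ and $0$ on $\mathcal Q\cap\operatorname{supp}\beta$. We build one monotone circuit that contains a separator for every top product in the rewriting.

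On the left side of Equation 4, the term $M_{ij}\bar a_i\bar b_j$ is separated by the edge variable $ij$. Every other term vanishes on all of $\mathcal P$ or on all of $\mathcal Q$, so a constant separates it.

Now consider a move. A replacement acts within $A$ or within $B$ and does not change the pair of functions at any top product. An identity can create a new pair $(\alpha,\beta)$ only at a top product inside the new fragment $F'$.

In that case, expand $\alpha$ and $\beta$ as positive combinations of monomials $h^\mu$ and $h^\nu$ in the inputs of the fragment. The two expansions use disjoint sets of inputs, so there are at most $2^k$ pairs $(\mu,\nu)$.

Each product $h^\mu h^\nu$ is a formal monomial of $F'$, and hence of $F$. An induced tree of $F$ that produces it passes through an old top product $(\alpha',\beta')$. Because weights are positive,

$$\operatorname{supp}h^\mu\subseteq\operatorname{supp}\alpha',\qquad\operatorname{supp}h^\nu\subseteq\operatorname{supp}\beta'.$$

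Let $\psi_{\mu\nu}$ be the separator of that old product. Then $\bigvee_\mu\bigwedge_\nu\psi_{\mu\nu}$ separates $(\alpha,\beta)$, and it needs only $O(2^k)$ new gates.

A rewriting of total size $W$ thus yields a monotone circuit of size $O(2^kW)$ that separates the term $\tau^+$ on the right side of Equation 4. This circuit accepts all of $\mathcal P$ and rejects all of $\mathcal Q$.

Every graph with a perfect matching contains a member of $\mathcal P$. By König's theorem, every other graph has a vertex cover of size $d-1$, and so is contained in a member of $\mathcal Q$. The monotone circuit therefore decides perfect matching, which proves Theorem 15.

## 7. Rewriting and Beyond

We close with pointers to the nearest earlier work and to the ideas that our proofs borrow.

Succinctness maps compare the smallest circuits in different classes (de Colnet and Mengel, 2021; for recent separations see arXiv:2612.18359 and arXiv:2612.32138). Zhang et al. (2025) give algorithms that move a structured PC to another vtree. Closer to our question are lower bounds on intermediate results in bottom-up compilation (Itsykson et al., 2020; de Colnet and Mengel, 2022). There, clauses are conjoined one at a time into structured circuits, so the function changes along the way. In Theorem 7 the function is fixed, the circuits may be unstructured, and no single intermediate circuit has to be large.

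A rewriting is also a proof of a polynomial identity. Hrubeš and Tzameret (2009) studied equational proofs of such identities, and obtained exponential lower bounds over special rings and for restricted systems such as one-way proofs. Our moves are reversible and have unrestricted depth, but they cannot subtract. For sums of subcubes in place of circuits, reversible local moves appear as MaxSAT resolution (Bonet et al., 2007; Filmus et al., 2023), where negative weights are known to add power (Larrosa and Rollon, 2020). We know of no earlier superpolynomial lower bound on rewriting one small decomposable circuit into another.

Several ingredients of our proofs are established ones:

- Equation 1 underlies the rectangle method in knowledge compilation (Bova et al., 2016).
- The estimate in Proposition 8 is the usual discrepancy bound for inner products (Chor and Goldreich, 1988).
- Kayal et al. (2016) split an expander into three edge classes to defeat every variable order.
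- The sensitivity of monotone computation to a small uniform component was studied by Hrubeš (2020), and through discrepancy by Chattopadhyay et al. (2021).
- Section 6 follows the method of monotone interpolation (Razborov, 1995; Krajíček, 1997), and uses a counting identity of the kind that links monotone circuits to extended formulations (Göös et al., 2018).

The new element in Theorem 7 is the coloring of induced trees, which turns a bound on individual rectangles into an invariant of an entire rewriting.

Our lower bounds concern the moves of Definition 2. They do not limit algorithms that rebuild a circuit from scratch, leave the decomposable class, or refit its weights. In particular, equivalence can be tested in randomized polynomial time (Darwiche and Huang, 2002), and the mixtures $(1-\lambda)\,\mathcal C^++\lambda\,\mathcal C^-$ form a continuous path of small circuits for $f$.

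Two questions remain open. The first is whether two circuits with the same vtree can be exponentially far apart when intermediate circuits may abandon that vtree. The second is whether negative weights always allow a rewriting of polynomial cost.
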